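# Finding Two Paths That Together Meet Any Fixed Number of Additive QoS Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Finding a path that meets two additive Quality-of-Service (QoS) constraints is NP-hard. Known approximation schemes for $K$ constraints therefore enforce at most one of them, and use $K$ paths if every constraint is to be met exactly by some path. We ask how many paths are really needed. For any constant $K\ge 2$ and nonnegative integer edge weights, we make the following contributions. (1) We present a fully polynomial time approximation scheme (FPTAS) that, whenever a feasible path exists, finds *two* paths such that every constraint is met exactly by at least one of them. Both paths are within a factor of $1+\epsilon$ of all bounds. Moreover, if one path exceeds a bound by $x$, the other is below that bound by at least $(1-\epsilon)x$. (2) We present an FPTAS that precomputes, before the bounds are known, a table containing for every feasible request a pair with all of these properties except the last. (3) We prove that, unless P = NP, the factor $1-\epsilon$ cannot be raised to 1, and we determine exactly which patterns of constraints a single path can be guaranteed to meet in polynomial time. The degree of our polynomial running times is $2^{O(K^2)}$; it must grow with $K$ unless FPT = W[1]. The results hold for directed and undirected graphs.**

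Keywords: QoS routing, multiple additive constraints, exact constraint satisfaction, approximation schemes.

## I. Introduction

In QoS routing, each link of a network carries $K$ additive weights, such as cost and delay, and a connection request places an upper bound on each weight of the route. The *multi-constrained path* (MCP) problem asks for a source-destination path within all $K$ bounds. It is NP-hard already for $K=2$ [15], so an efficient algorithm has to give up something. The usual choice is to allow small violations of the bounds.

For $K=2$, Hassin [10] and Lorenz and Raz [12] presented FPTASs that enforce one constraint and approximate the other. For any constant $K$, Xue, Sen, Zhang, Tang and Thulasiraman [16] presented FPTASs that approximate all $K$ constraints. They argued that at least $K-1$ constraints have to be approximated, since enforcing two is NP-hard. Xue *et al.* [17] later enforced one constraint while approximating the other $K-1$. Recently, Ashvinkumar [2] approximated all $K$ constraints in near-linear time.

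The argument of [16] concerns constraints that are *named in advance*. It leaves open what can be done if the algorithm decides which constraints go together. Suppose that a connection may use several paths, and that each bound must be met exactly by at least one of them. Running the algorithm of [17] once per constraint gives $K$ paths. One path is NP-hard to find. How many paths does a polynomial time algorithm need?

The closest earlier work concerns existence. Papadimitriou and Yannakakis [14] proved that approximate Pareto sets of polynomial size exist, and Herzel *et al.* [11] made them exact in one objective. Bazgan *et al.* [5], using a theorem of Alon *et al.* [1], proved that they can be exact in $\lceil K/2\rceil$ objectives, and in general no more, if these objectives may vary from solution to solution. Bárány and Lehel [3] proved that every finite set in $\mathbb R^K$ has a subset, of size depending only on $K$, whose pairs span axis-parallel boxes that cover the whole set. These arguments do not yield polynomial time algorithms when the points are the weight vectors of exponentially many paths. Note also that an algorithm meeting half of the constraints would, by repetition, guarantee only about $\log_2K$ paths for our question.

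In this paper, we show that the answer is two for every constant $K\ge2$, and make the following contributions. (1) We present an FPTAS that, on a feasible instance, finds two paths that together meet all constraints. Each violation by one path is compensated, up to a factor of $1-\epsilon$, by slack on the other. (2) We present an FPTAS that precomputes pairs, without the compensation property, for all feasible requests at once. (3) We prove hardness results that show where these guarantees stop. Table I compares the guarantees.

TABLE I. GUARANTEES ON FEASIBLE INSTANCES FOR CONSTANT $K$ (ALL PATHS ARE WITHIN $1+\epsilon$ OF ALL BOUNDS)

| paper | paths | constraints met exactly | time complexity |
|---|---|---|---|
| Xue *et al.* [16] | 1 | none | $O(m(n/\epsilon)^{K-1})$ |
| Ashvinkumar [2] | 1 | none | near-linear for fixed $\epsilon$ |
| Xue *et al.* [17] | 1 | one | fully polynomial |
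| $K$ runs of [17] | $K$ | each, by some path | fully polynomial |
| Bazgan *et al.* [5] | 1, from a small set | $\lceil K/2\rceil$ | existence of the set only |
| This paper | 2 | each, by some path, with compensation | fully polynomial |

Our algorithms read the weights one bit at a time, as in scaling algorithms [7], and record the prefix weights of nearly feasible paths. If few prefix weights occur, the search reaches full precision. If many occur, we obtain many nearly feasible paths that pass through common vertices with well separated prefix weights. Such paths can be cut and spliced into two paths whose deviations from the bounds nearly mirror each other.

The paper is organized as follows. Section II defines the problems. Section III proves the splicing theorem. Sections IV and V present the two FPTASs. Section VI contains the hardness results, and Section VII concludes the paper.

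## II. Definition of Problems and Notations

Except in Theorem 6.3, $K\ge2$ is a constant. The network is a directed or undirected graph $G$ with $n$ vertices, $m$ edges, a source $s$ and a destination $t$ reachable from $s$. Each edge $e$ has *nonnegative integer* weights $\omega_1(e),\dots,\omega_K(e)$, given in binary. The weight $\omega_k(p)$ of a path $p$ is the sum over its edges, and $\omega(p)=(\omega_1(p),\dots,\omega_K(p))$. We write $p[s,v]$ for the prefix of $p$ ending at $v$. We use $B\ge4$ for the least integer such that each weight, summed over all edges of the graph under discussion, is less than $2^B$. Vectors are compared componentwise, $x^+=\max\{x,0\}$, and $0<\epsilon\le1$.

A *request* is a nonnegative rational vector $W=(W_1,\dots,W_K)$. An $s$–$t$ path $p$ *meets* constraint $k$ if $\omega_k(p)\le W_k$, and is *feasible* if it meets all $K$ constraints. The request is *feasible* if it has a feasible path.

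*Definition 2.1:* Let $0\le\gamma\le1$. Two $s$–$t$ paths $q,q'$, not necessarily different, form a *$\gamma$-compensating pair* for $W$ if
$$\min\{\omega_k(q),\omega_k(q')\}+\gamma\cdot\big(\max\{\omega_k(q),\omega_k(q')\}-W_k\big)^+\le W_k,\quad\forall\,1\le k\le K.\tag{1}$$
A $0$-compensating pair is said to *cover* $W$.

Thus a pair covers $W$ when each constraint is met by one of its paths. A pair is $1$-compensating when the average of its two weight vectors is at most $W$. Condition (1) is preserved if path weights decrease, $W$ increases, or $\gamma$ decreases.

*Definition 2.2 (*$\mathsf{PMCP}(G,s,t,K,W,\epsilon)$*):* INSTANCE: a network, a request $W$, and $\epsilon$. PROBLEM: either find a $(1-\epsilon)$-compensating pair $q,q'$ for $W$ with $\omega(q),\omega(q')\le(1+\epsilon)W$, or report correctly that $W$ is infeasible.

*Definition 2.3 (*$\mathsf{TMCP}(G,s,t,K,\epsilon)$*):* INSTANCE: a network and $\epsilon$. PROBLEM: find a table of pairs of $s$–$t$ paths that contains, for every feasible request $W$, a pair $q,q'$ covering $W$ with $\omega(q),\omega(q')\le(1+\epsilon)W$.

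An FPTAS for either problem is an algorithm that solves it in time polynomial in the input size and $1/\epsilon$. We call a search problem NP-hard if a polynomial time algorithm for it implies P = NP.

## III. Splicing Nearly Feasible Paths

### A. A Tree of Well Separated Scales

We first show that every long sequence of integer vectors contains a binary tree in which all splits on the same level look alike. The pigeonhole induction is modeled on the proof of Hilbert's cube lemma [8].

*Lemma 3.1:* Let $R,D\ge1$ be constants, and let $\Lambda\ge3$ and $B\ge4$ be integers. Suppose that we are given a sequence of $(B\Lambda+2)^{2^RRD^2}$ vectors in $\{0,\dots,2^B-1\}^R$. In polynomial time we can find entries $z(x)$, $x\in\{0,1\}^D$, at distinct positions of the sequence, signs $\sigma_f\in\{-1,1\}$, and numbers $c_{f,l}\ge0$ ($1\le f\le R$, $1\le l\le D$) with the following properties. First,
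$$c_{f,l}\ge\Lambda\, c_{f,l+1},\quad\forall\,l<D.\tag{2}$$
Second, if $x$ and $x'$ first differ in position $l$, and $x_l=0$, then
$$c_{f,l}\le\sigma_f\big(z_f(x')-z_f(x)\big)\le(1+3/\Lambda)\,c_{f,l}.\tag{3}$$

PROOF. Any $M^2$ numbers contain a monotone subsequence of length $M$ [6], and a longest one can be found in polynomial time. Applying this to each coordinate in turn leaves $(B\Lambda+2)^{RD^2}$ vectors that are monotone in every coordinate. Choose $\sigma_f$ so that $\sigma_fz_f$ is nondecreasing.

Let $\mathcal G$ consist of 0 and the powers $(1+1/\Lambda)^h\le2^B$, $h=0,1,\dots$. Since $\log_2(1+1/\Lambda)\ge1/\Lambda$, we have $|\mathcal G|\le B\Lambda+2$. A *tree of depth $d$* is a subsequence of length $2^d$, labeled by $\{0,1\}^d$ in lexicographic order, that satisfies (2) and (3) for some numbers $c_{f,l}\in\mathcal G$, $l\le d$. These numbers form its *profile*. We prove by induction on $d\le D$ that any $(B\Lambda+2)^{RDd}$ consecutive entries contain a tree of depth $d$. For $d=0$, a single entry will do.

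For $d\ge1$, cut the entries into $(B\Lambda+2)^{RD}$ equal consecutive blocks, and find a tree of depth $d-1$ in each. There are at most $(B\Lambda+2)^{R(d-1)}$ profiles. Hence at least $B\Lambda+2\ge4\Lambda+2$ of these trees share a profile. Take $4\Lambda+2$ of them, and join the first and the last into a tree of depth $d$, shifting the levels of the common profile by one.

It remains to define $c_{f,1}$. Fix $f$, and let $a$ be the top number of the common profile in coordinate $f$, with $a=0$ if $d=1$. By (3), each of the $4\Lambda+2$ trees spans an interval of length between $a$ and $2a$ in this coordinate. So the gap $g$ between the first tree and the last is an integer with $g\ge4\Lambda a$. Every difference between an entry of the last tree and an entry of the first, multiplied by $\sigma_f$, lies in $[g,g+4a]$.

Let $c_{f,1}$ be the largest element of $\mathcal G$ that is at most $g$. Then $g\le(1+1/\Lambda)c_{f,1}\le2c_{f,1}$, so $c_{f,1}\ge2\Lambda a$. This gives (2), and also $g+4a\le(1+3/\Lambda)c_{f,1}$, which gives (3). Every step takes polynomial time. □

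### B. The Splicing Theorem

From now on, we use the parameters
$$r=K+1,\quad R=Kr,\quad U=Kr^2,\quad D=2U+1,\quad\Lambda=\lceil10r/\epsilon\rceil,\quad N_0=(B\Lambda+2)^{2^RRD^2}.$$
Note that $N_0$ is polynomial in $B$ and $1/\epsilon$.

*Theorem 3.2:* Let $\Gamma$ be a directed acyclic graph, let $v_1,\dots,v_K$ be vertices, and let $\Delta=(\Delta_1,\dots,\Delta_K)\ge0$. Suppose that we are given a list of $N_0$ $s$–$t$ paths, each passing through all of $v_1,\dots,v_K$, such that any two entries $p,p'$ satisfy
$$\big|\omega_k(p[s,v_k])-\omega_k(p'[s,v_k])\big|\ge\Delta_k,\quad\forall\,1\le k\le K.\tag{4}$$
Then each of the following can be computed in polynomial time.

(a) A pair that is $(1-\epsilon)$-compensating for every $W$ such that all listed paths satisfy $\omega(p)\le W+\Delta$.

(b) A listed path $p^*$ and a pair that covers $\omega(p^*)-\Delta$.

PROOF. Since $\Gamma$ is acyclic, all listed paths visit $v_1,\dots,v_K$ in the same order. These vertices cut each path into $r$ segments, some possibly empty. Taking the $i$th segment from any listed path, independently for each $i$, yields an $s$–$t$ path.

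Let $z_{k,i}(p)$ be the $k$th weight of the $i$th segment of $p$. Apply Lemma 3.1 to these $R$ numbers. We obtain paths $p_x$, $x\in\{0,1\}^D$, signs $\sigma_{k,i}$, and numbers $c_{k,i,l}$. Let $x^{(l)}$ denote $x$ with bit $l$ flipped. By (3),
$$z_{k,i}(p_{x^{(l)}})-z_{k,i}(p_x)=(-1)^{x_l}\,\sigma_{k,i}\,\theta\,c_{k,i,l}\tag{5}$$
for some $\theta\in[1,1+3/\Lambda]\subseteq[1,2]$, which may depend on $k,i,l,x$.

We now assign levels to the segments so that, in each weight, one segment dominates the others. For $1\le u\le U$, define the half-open interval
$$I_{k,i,u}=[\,c_{k,i,2u},\ \Lambda\,c_{k,i,2u-1}\,).$$
It is empty exactly when $c_{k,i,2u-1}=0$. For fixed $k$ and $i$, these $U$ intervals are disjoint by (2). Two families of $U$ disjoint intervals have at most $2U$ intersecting pairs, because in each such pair one interval contains the left endpoint of the other.

Choose $u_1,\dots,u_r$ independently and uniformly from $\{1,\dots,U\}$. The probability that $I_{k,i,u_i}$ intersects $I_{k,i',u_{i'}}$ for some $k$ and some $i<i'$ is at most $K\binom r2\cdot\frac2U<1$. So some choice has no such intersection, and we find one by trying all $U^r$ choices.

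Fix $k$, and let $j$ be a segment that maximizes $c_{k,j,2u_j-1}$. Set
$$\alpha=c_{k,j,2u_j-1},\qquad\beta=c_{k,j,2u_j}\le\alpha,\qquad\sigma=\sigma_{k,j}.$$
For $i\ne j$, the interval $I_{k,i,u_i}$ is empty or lies entirely to the left of $I_{k,j,u_j}$. Therefore
$$c_{k,i,2u_i}\le c_{k,i,2u_i-1}\le\beta/\Lambda,\quad\forall\,i\ne j.\tag{6}$$
By (2) and (6), $c_{k,i,D}\le\beta/\Lambda$ for every $i$, including $j$. Consider two paths whose labels differ only in the last bit. By (5), their $k$th weights differ by at most $2\beta/\Lambda$ on each segment. Hence (4) implies
$$\Delta_k\le2r\beta/\Lambda.\tag{7}$$

(a) Let $\mathbf 0$ and $\mathbf 1$ be the two constant labels. For each $i$, let $q$ take its $i$th segment from the path labeled $\mathbf 0^{(2u_i-1)}$, and let $q'$ take it from the path labeled $\mathbf 1^{(2u_i-1)}$. Summing (5) over the segments and using (6), we obtain
$$\big|\omega_k(q)-\omega_k(p_{\mathbf 0})-\sigma\alpha\big|\le\frac{3\alpha+2(r-1)\beta}{\Lambda},\qquad\big|\omega_k(q')-\omega_k(p_{\mathbf 1})+\sigma\alpha\big|\le\frac{3\alpha+2(r-1)\beta}{\Lambda}.$$
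Both $\omega_k(p_{\mathbf 0})$ and $\omega_k(p_{\mathbf 1})$ are at most $W_k+\Delta_k$. By (7), the error terms add up to at most $(4r+1)\alpha/\Lambda\le\epsilon\alpha/2$. So one of $\omega_k(q),\omega_k(q')$ is at most $W_k-(1-\epsilon/2)\alpha$, and both are at most $W_k+(1+\epsilon/2)\alpha$. Since $(1-\epsilon)(1+\epsilon/2)\le1-\epsilon/2$, inequality (1) holds with $\gamma=1-\epsilon$.

(b) Let $x=(0,1,0,1,\dots,0,1,0)$ and $p^*=p_x$. For each $i$, let $q$ take its $i$th segment from the path labeled $x^{(2u_i-1)}$, and let $q'$ take it from the path labeled $x^{(2u_i)}$.

Compare both paths with $p^*$. By (5), the weight of segment $j$ changes by at least $\beta$ in absolute value, in direction $\sigma$ for $q$ and in direction $-\sigma$ for $q'$. By (6), every other segment changes by at most $2\beta/\Lambda$. Since $\Lambda\ge4r$, one of the two paths has $k$th weight at most
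$$\omega_k(p^*)-\beta+2r\beta/\Lambda\le\omega_k(p^*)-2r\beta/\Lambda\le\omega_k(p^*)-\Delta_k.$$

The paths constructed in (a) and (b) do not depend on $k$. This completes the proof. □

## IV. An FPTAS for PMCP

### A. A Polynomial Time Search in Acyclic Graphs

Let $\Gamma$ be a directed acyclic graph with $\nu$ vertices. For $0\le h\le B$, define the rounded weight $\omega_k^h(e)=\lfloor\omega_k(e)/2^h\rfloor$, and extend it additively to paths. Then $\omega_k^B\equiv0$, and every path $p$ satisfies
$$0\le\omega_k(p)-2^h\omega_k^h(p)\le\nu(2^h-1),\tag{8}$$
$$0\le\omega_k^h(p)-2\omega_k^{h+1}(p)\le\nu-1\qquad(h<B).\tag{9}$$

The *$(k,h)$-states* of an $s$–$t$ path $p$ are the pairs $(v,\omega_k^h(p[s,v]))$, where $v$ is a vertex of $p$. A *precision* is a vector $\ell\in\{0,\dots,B-1\}^K$. The *corner* of $p$ at precision $\ell$ is the vector with entries $2^{\ell_k}\omega_k^{\ell_k}(p)$. By (8), it lies between $\omega(p)-\Delta^\ell$ and $\omega(p)$, where $\Delta_k^\ell=\nu(2^{\ell_k}-1)$.

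Algorithm 1 has two modes. In *request mode*, it is given $W$, and a vector is *open* if it is at most $W$. In *table mode*, it maintains a table $\mathcal T$, and a vector is *open* if no pair in $\mathcal T$ covers it. In both modes, a vector below an open vector is open, and a vector that is not open never becomes open. Set $N=4K\nu^{K+1}N_0$.

**Algorithm 1** Search($\Gamma$, mode, $\epsilon$)

**Step_1** Set $\mathcal T:=\emptyset$. For every $k$, let $S_{k,B}$ consist of the pairs $(v,0)$ for all vertices $v$, and set $S_{k,h}:=\emptyset$ for $h<B$. Execute Step_2 to Step_4 for each precision $\ell$, in nonincreasing order of $\sum_k\ell_k$, starting each time with an empty list $L$.

**Step_2** Look for an $s$–$t$ path $p$ such that

- (i) for every $k$, all $(k,\ell_k+1)$-states of $p$ belong to $S_{k,\ell_k+1}$;
- (ii) for every $k$ with $\ell_k>0$, the $(k,\ell_k)$-state of $p$ at some vertex $v_k$ is not a $(k,\ell_k)$-state of any path in $L$;
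- (iii) the corner of $p$ at precision $\ell$ is open.

If there is none, go to Step_4. Otherwise append $p$ to $L$ with the *tag* $(v_1,\dots,v_K)$, where $v_k=s$ if $\ell_k=0$. If $|L|<N$, repeat Step_2.

**Step_3** Select $N_0$ entries of $L$ that have a common tag and satisfy (4) with $\Delta=\Delta^\ell$. In request mode, output the pair of Theorem 3.2(a) and stop. In table mode, add the pair of Theorem 3.2(b) to $\mathcal T$, empty $L$, and go to Step_2.

**Step_4** For every $k$, add the $(k,\ell_k)$-states of all paths in $L$ to $S_{k,\ell_k}$.

**Step_5** After the last precision, output INFEASIBLE in request mode, and output $\mathcal T$ in table mode.

*Theorem 4.1:* Algorithm 1 runs in time polynomial in the size of $\Gamma$ and $1/\epsilon$. In request mode, it outputs a $(1-\epsilon)$-compensating pair for $W$, or reports correctly that $W$ is infeasible. In table mode, it outputs a table in which $\omega(p)$ is covered by some pair, for every $s$–$t$ path $p$.

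PROOF. We first show that the selection in Step_3 is possible. At least $4K\nu N_0$ entries of $L$ share a tag $(v_1,\dots,v_K)$. For each $k$ with $\ell_k>0$, condition (ii) makes their values $\omega_k^{\ell_k}(p[s,v_k])$ pairwise distinct. Say that two entries *conflict* if, for some such $k$, these values differ by less than $2\nu$. Each entry conflicts with at most $K(4\nu-2)$ others, so a greedy selection gives $N_0$ entries with no conflict. By (8), they satisfy (4) for every $k$ with $\ell_k>0$. If $\ell_k=0$, then $\Delta_k^\ell=0$ and (4) is trivial.

In request mode, (iii) gives $\omega(p)\le W+\Delta^\ell$ for every entry. So the pair output in Step_3 is $(1-\epsilon)$-compensating for $W$. In table mode, the new pair covers $\omega(p^*)-\Delta^\ell$, and hence the corner of $p^*$. That corner was open until this moment, because $L$ is emptied whenever $\mathcal T$ changes.

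Next, we bound the running time. Step_4 is executed at most $B^K$ times, each time with $|L|<N$. So every set $S_{k,h}$ has at most $\nu NB^K$ elements. Let $Q=\nu^2NB^K$. Consider the prefixes ending at a given vertex that are consistent with (i). By (9), the pair of values $(\omega_k^{\ell_k+1},\omega_k^{\ell_k})$ of such a prefix has at most $Q$ possibilities for each $k$.

Step_2 can therefore be carried out by dynamic programming in topological order. A state of the dynamic program consists of a vertex, these $K$ pairs of values, and $K$ bits that record for which $k$ condition (ii) has already been fulfilled. There are at most $\nu(2Q)^K$ states, and (iii) is tested at $t$.

While one precision is being processed, the sets $S_{k,h}$ do not change until Step_4. So the paths satisfying (i) have at most $Q^K$ different corners. In table mode, each execution of Step_3 closes one of them. Thus Step_2 is executed at most $(Q^K+1)N$ times per precision, and the total time is polynomial.

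Finally, suppose that the algorithm reaches Step_5 and that $\omega(p)$ is still open for some $s$–$t$ path $p$. Then $p$ satisfied (iii) at all times. Call a precision *good* if $p$ satisfied (i) while that precision was being processed. The precision $(B-1,\dots,B-1)$ is good.

Let $\ell$ be a good precision with the smallest sum. When the algorithm moved to Step_4 for $\ell$, the path $p$ must have violated (ii). So for some $k$ with $\ell_k>0$, every $(k,\ell_k)$-state of $p$ was a state of some path in $L$, and was added to $S_{k,\ell_k}$. Decreasing $\ell_k$ by one gives a precision that is processed later. It is good, since the sets $S_{k,h}$ only grow. This contradicts the choice of $\ell$.

Hence no $\omega(p)$ is open in Step_5. In request mode, this says that $W$ is infeasible. In table mode, it says that every $\omega(p)$ is covered. □

Theorem 4.1 also holds for weights of either sign. Indeed, let $\pi$ be a topological numbering of $\Gamma$, and let $C$ be large. Adding $C(\pi(v)-\pi(u))$ to each weight of each edge $(u,v)$ makes all weights nonnegative, and shifts all $s$–$t$ paths by the same amount. In particular, request mode applies to any system of $K$ linear inequalities in 0/1 variables, represented as a chain of two-way choices.

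### B. The FPTAS for PMCP

For a general network, we use the standard scaling and rounding technique [10], [12], [16] to build an acyclic graph $\Gamma(W,\epsilon)$. Delete every edge with $\omega_k(e)>W_k$ for some $k$. For each remaining edge, let $\hat\omega_k(e)=\lfloor n\,\omega_k(e)/(\epsilon W_k)\rfloor$, or $\hat\omega_k(e)=0$ if $W_k=0$.

The vertices of $\Gamma(W,\epsilon)$ are a sink and the triples $(v,h,c)$ with $v$ a vertex of $G$, $0\le h<n$ and $c\in\{0,\dots,\lfloor n/\epsilon\rfloor\}^K$. The source is $(s,0,0)$. Each remaining edge $e$ from $u$ to $v$ gives an edge from $(u,h,c)$ to $(v,h+1,c+\hat\omega(e))$ whenever both triples are vertices. An undirected edge is used in both directions. The new edge carries the *original* weights $\omega(e)$. Every vertex $(t,h,c)$ is joined to the sink by an edge of weight zero.

**Algorithm 2** FPTAS-PMCP$(G,s,t,K,W,\epsilon)$

**Step_1** Construct $\Gamma(W,\epsilon)$ and apply Algorithm 1 to it in request mode.

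**Step_2** If the answer is INFEASIBLE, output it. Otherwise map the two paths to $s$–$t$ walks in $G$, remove their cycles, and output the result.

*Theorem 4.2:* For every constant $K\ge2$, Algorithm 2 solves $\mathsf{PMCP}$ in $(nB/\epsilon)^{2^{O(K^2)}}$ arithmetic operations on numbers of polynomial length.

PROOF. A feasible path $p$ has fewer than $n$ edges and satisfies $\hat\omega_k(p)\le n/\epsilon$. So it appears in $\Gamma(W,\epsilon)$ with the same weights, and the answer INFEASIBLE is correct by Theorem 4.1.

Conversely, a source-sink path of $\Gamma(W,\epsilon)$ maps to a walk with fewer than $n$ edges. Its $k$th weight is 0 if $W_k=0$, and otherwise at most
$$\frac{\epsilon W_k}{n}\Big(\frac n\epsilon+n\Big)=(1+\epsilon)W_k.$$
Removing cycles increases no weight, so it preserves this bound and (1). The time bound follows from the proof of Theorem 4.1, since $\Gamma(W,\epsilon)$ has $(n/\epsilon)^{O(K)}$ vertices and the exponent in $N_0$ is $2^{O(K^2)}$. □

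The same guarantee holds for the min-max version of the problem, called SMCP in [16]. Let $w^{opt}=\min_p\max_k\omega_k(p)$, which is NP-hard to compute.

*Corollary 4.3:* For every constant $K\ge2$, there is an FPTAS that finds a $(1-\epsilon)$-compensating pair for $(w^{opt},\dots,w^{opt})$, with all weights of both paths at most $(1+\epsilon)w^{opt}$.

PROOF. Run Algorithm 2 on requests $(w,\dots,w)$. It returns a pair for $w=2^B$. Binary search finds an integer $w\ge0$ for which a pair is returned, such that $w=0$ or the answer for $w-1$ is INFEASIBLE. Then $w\le w^{opt}$, so the pair for $w$ has the required properties. □

## V. An FPTAS for TMCP

Precomputation schemes prepare routes before the requests arrive [13]. Algorithm 3 does this for covering pairs. Let $\mathcal W$ consist of 0 and the powers $(1+\epsilon/3)^h$, $h=0,1,\dots$, up to the first one that is at least $2^B$.

**Algorithm 3** FPTAS-TMCP$(G,s,t,K,\epsilon)$

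**Step_1** For every $W'\in\mathcal W^K$, apply Algorithm 1 in table mode to $\Gamma(W',\epsilon/3)$.

**Step_2** Map all paths in the resulting tables to $G$, remove their cycles, and output the union of the tables.

*Theorem 5.1:* For every constant $K\ge2$, Algorithm 3 is an FPTAS for $\mathsf{TMCP}$.

PROOF. Since $|\mathcal W|=O(B/\epsilon)$, the running time is polynomial. Let $p$ be a feasible path for a request $W$. Let $W'_k$ be the smallest element of $\mathcal W$ that is at least $\omega_k(p)$. Then $W'\le(1+\epsilon/3)\,\omega(p)$, and $p$ appears in $\Gamma(W',\epsilon/3)$. By Theorem 4.1, the table of that graph has a pair covering $\omega(p)$, and hence $W$. As in the proof of Theorem 4.2, both paths have weights at most $(1+\epsilon/3)W'\le(1+\epsilon)W$. □

Consider an acyclic graph, and apply table mode to the $2K$ weights $\omega_k$ and $-\omega_k$. We obtain polynomially many pairs of paths whose boxes contain the weight vectors of all $s$–$t$ paths. This is an algorithmic form of the theorem of Bárány and Lehel [3]. Our table has polynomial size, whereas theirs has constant size. Theorem 6.4 shows that this loss is unavoidable.

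Compensation cannot be added to Theorem 5.1. Fix $\gamma>0$ and an integer $\rho>3/\gamma$. Take a chain of $g$ two-way choices, where the $i$th choice is between the weights $(\rho^i,0)$ and $(0,\rho^i)$. Let $p$ be any of the $2^g$ paths.

A $\gamma$-compensating pair for $\omega(p)$ other than $(p,p)$ must have first weights on opposite sides of $\omega_1(p)$, at distances within a factor of $1/\gamma$ of each other. If $i$ is the largest position at which a path differs from $p$, its distance lies in $[\rho^i/2,3\rho^i/2]$, and its side is determined by the $i$th choice of $p$. So distances on opposite sides differ by a factor of at least $\rho/3>1/\gamma$. A table of $\gamma$-compensating pairs therefore needs all $2^g$ pairs $(p,p)$.

## VI. Hardness Results

The reductions below use *chains*. A chain is a series of *stages*, each consisting of parallel two-edge *branches*. Whether the graph is directed or undirected, an $s$–$t$ path chooses exactly one branch in each stage.

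Given a PARTITION instance $a_1,\dots,a_g$ with sum $2T$, its *partition chain* offers the weights $(a_i,0)$ and $(0,a_i)$ in stage $i$. Every path has weights $(y,2T-y)$ for some $y$, and $y=T$ exactly for the solutions of the instance.

### A. What a Single Path Can Guarantee

Let $\mathcal F$ be a nonempty family of subsets of $\{1,\dots,K\}$. A path is *$\mathcal F$-acceptable* if it meets all constraints in some member of $\mathcal F$. The family is *2-colorable* if there is a set $A$ such that every member intersects both $A$ and its complement.

*Theorem 6.1:* Fix $K$ and $\mathcal F$. If $\mathcal F$ is not 2-colorable, there is an FPTAS that finds, for every feasible request $W$, an $\mathcal F$-acceptable path $q$ with $\omega(q)\le(1+\epsilon)W$. If $\mathcal F$ is 2-colorable, finding an $\mathcal F$-acceptable path for a feasible request is NP-hard.

PROOF. Suppose that $\mathcal F$ is not 2-colorable. Compute $q,q'$ by Algorithm 2, and let $A$ be the set of constraints met by $q$. Some member of $\mathcal F$ is contained in $A$ or in its complement. In the first case $q$ is acceptable, and in the second case $q'$ is.

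Now suppose that $A$ is a 2-coloring. We duplicate weights, as in the size lower bounds of [5]. In a partition chain, use the first weight for all constraints in $A$ and the second weight for all others, with every bound equal to $T$. The request is feasible if PARTITION has a solution. Every acceptable path satisfies $y\le T$ and $2T-y\le T$, and so is a solution. □

For example, identify $K=7$ constraints with the points of the Fano plane, which is not 2-colorable. Then all three constraints on some line can be met in polynomial time. This does not follow from meeting a majority of the constraints, since the complement of a line contains no line. On the other hand, meeting the first constraint together with any one other constraint is NP-hard for every $K\ge2$.

### B. Full Compensation and the Dependence on $K$

A *2CSP instance* has variables with values in $\{1,\dots,d\}$ and explicitly listed relations, at most one for each pair of variables. It is *2-list satisfiable* if each variable can be given a list of at most two values so that every relation contains a pair of values from the two corresponding lists.

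We use the following result of Guruswami, Ren and Sandeep [9, Theorem 14], which builds on Barto and Kozik [4]. *A 2CSP instance $\Pi$ can be transformed in polynomial time into an instance $\Pi'$, whose number of variables depends only on that of $\Pi$, such that $\Pi'$ is satisfiable if $\Pi$ is, and is not 2-list satisfiable otherwise.* Distinguishing satisfiable instances from those that are not 2-list satisfiable is therefore NP-hard. It is also W[1]-hard when parameterized by the number of variables.

We may assume that no relation is empty. The *chain of an instance* has one stage for each variable, whose branches are its values, and one stage for each relation, whose branches are its pairs. Let $\mu\ge2$ be the number of stages. Let $O_u$ be the set of stages that involve variable $u$, and let $p(u,i)$ be the value that path $p$ gives to $u$ in stage $i\in O_u$.

*Theorem 6.2:* For $K=2$, and hence for every $K\ge2$, finding a $1$-compensating pair for a feasible request is NP-hard.

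PROOF. We define $\omega_1(p)$ by its digits in base 5. There is one digit for each relation $\phi$, each variable $u$ of $\phi$, and each value $a$. The stage of $u$ contributes 1 to this digit if it chooses $a$. The stage of $\phi$ contributes 1 if it gives $u$ a value other than $a$. Let $W_1$ be the number with all digits equal to 1.

For a large integer $C$, give each branch the second weight $C$ minus its first weight, and let $W_2=\mu C-W_1$. A satisfying assignment yields a path with weights exactly $(W_1,W_2)$.

A $1$-compensating pair satisfies $\omega(q)+\omega(q')\le2W$, which forces $\omega_1(q)+\omega_1(q')=2W_1$. The two paths contribute at most 4 to each digit. So there are no carries, and each digit sum equals 2. Hence $q$ and $q'$ together give $u$ the value $a$ equally often in the stage of $\phi$ and in the stage of $u$. The values chosen in the variable stages therefore form lists that 2-list satisfy the instance. □

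*Theorem 6.3:* Let $K$ be part of the input. Unless FPT = W[1], there is no computable function $f$ such that a covering pair for a feasible request can be found in time $f(K)$ times a fixed polynomial in the input size.

PROOF. We impose three kinds of constraints on the chain of a 2CSP instance. For every variable $u$ and every $i\in O_u$, we require
$$\sum_{j\in O_u}\mu^{p(u,j)}-|O_u|\,\mu^{p(u,i)}\le0,\tag{10}$$
$$\sum_{j\in O_u}\mu^{d-p(u,j)}-|O_u|\,\mu^{d-p(u,i)}\le0.\tag{11}$$
For all variables $u,u'$, all $i,j\in O_u$ and all $i',j'\in O_{u'}$, we require
$$p(u,i)-p(u,j)+p(u',i')-p(u',j')\le0.\tag{12}$$
Each left side is a sum over the stages. Adding a constant to all branches of each stage turns it into a nonnegative weight with polynomially many bits. The number $K$ of constraints is bounded by a function of the number of variables. A satisfying assignment yields a path that meets every constraint with equality.

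Since $|O_u|\le\mu$, a path can meet (10) only if $p(u,i)$ is its largest value on $O_u$. It can meet (11) only if $p(u,i)$ is its smallest value on $O_u$.

Let $q,q'$ be a covering pair, and suppose that $q'$ is not constant on $O_u$. Then for each $i\in O_u$, the path $q'$ violates (10) or (11). So $q$ meets one of them, and $q(u,i)$ is the largest or the smallest value of $q$ on $O_u$. Thus $q$ takes at most two values on $O_u$. The same holds with $q$ and $q'$ exchanged.

Now suppose that $q$ takes at least three values on some $O_u$, and that $q'$ takes at least three values on some $O_{u'}$. Then $q'$ is constant on $O_u$, and $q$ is constant on $O_{u'}$. Choose stages with $q(u,i)>q(u,j)$ and $q'(u',i')>q'(u',j')$. Both paths violate the corresponding constraint (12), a contradiction.

So one of the two paths takes at most two values on every $O_u$, and these values 2-list satisfy the instance. Running the supposed algorithm for its allotted time and checking its output would therefore solve a W[1]-hard problem. □

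### C. The Size of the Table

By [3], a number of pairs depending only on $K$ always suffices to cover all feasible requests, if the bound $(1+\epsilon)W$ is not required. For $K=2$, the two shortest paths form such a pair. For $K\ge3$, small tables are hard to find.

*Theorem 6.4:* Let $K=3$ and fix $0<\delta<1$. Computing a table of at most $n^{1-\delta}$ pairs that covers every feasible request is NP-hard.

PROOF. Take $J$ copies of the partition chain of $a_1,\dots,a_g$. Each copy is entered from $s$ by its own edge and ends at $t$. Then $n=O(Jg)$, and we choose $J$ polynomial in $g$ so that $n^{1-\delta}<J/2$.

Let $b_j=(2T+2)^j$ and $C=(T+1)b_J$. In copy $j$, use the two weights of the chain, multiplied by $b_j$, as $\omega_2$ and $\omega_3$. Give its entry edge the weights $(j,\ C-(T+1)b_j,\ C-(T+1)b_j)$, and let $\omega_1$ be zero on all other edges. A path through copy $j$ then has weights
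$$\big(j,\ \ C+b_j(y-T-1),\ \ C+b_j(T-y-1)\big).$$

Suppose that PARTITION has a solution. Some copy $j$ is used by no path of the table. The request $(j,\,C-b_j,\,C-b_j)$ is feasible, so some pair covers it. One path of this pair meets the first constraint, and hence lies in a copy $j'<j$. Its other two weights are at least $C-(T+1)b_{j'}>C-b_j$.

So the other path of the pair meets both the second and the third constraint. A path with $y\ne T$ has one of these two weights at least $C$. Therefore this path has $y=T$, and the table contains a solution of PARTITION. □

## VII. Conclusions

For any constant number of additive QoS constraints, a feasible request can be served in fully polynomial time by two nearly feasible paths that together meet every constraint exactly. The slack of one path repays all but an $\epsilon$ fraction of each violation of the other. Unless P = NP, neither the number of paths nor the compensation factor can be improved to 1. Covering pairs can also be precomputed for all feasible requests.

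These results settle what is possible in polynomial time, but the algorithms are not practical, because the degree of the polynomial is $2^{O(K^2)}$. Theorem 6.3 shows only that the degree must grow with $K$. We do not know whether degree $O(K)$, as in the schemes of [16], [17], can be achieved.
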